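\documentclass[10pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{objective}{Objective}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\tgo}{t_{\mathrm{go}}}

\title{Exact Time Margins in Long-range Three-agent Pursuit-Evasion\\ with Bounded Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evader and a defender cooperate against a pursuer that is faster than the evader. All three move in the plane at constant speeds with bounded lateral accelerations. The team must keep the pursuer away, and any interception must occur when the pursuer's time-to-go to the evader equals a prescribed margin. We consider engagements that start at long range, from positions that allow the teammates to meet ahead of the pursuer. Suppose that the evader has less acceleration than the pursuer, and that the defender's speed differs from the pursuer's. We prove that a given margin can be enforced against pursuers that stay close enough to a collision course if and only if the evader has a higher turn rate than the pursuer, and the defender exceeds the pursuer in speed or in acceleration. For a slower defender, however slow, the same condition is necessary and sufficient for enforcing all sufficiently small margins against every pursuer maneuver. For a faster defender, small margins can be enforced against every maneuver if both teammates out-turn the pursuer. Large margins cannot be so enforced. The guidance laws respect the acceleration limits and never estimate the pursuer's acceleration.
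\end{abstract}

\section{Introduction}
A vehicle that can neither outrun nor dodge a threat may still be saved by an escort. The resulting engagement has three agents: the protected \emph{evader}, the attacking \emph{pursuer}, and the \emph{defender}. A natural measure of the protection obtained is the time the pursuer still needed to reach the evader when it was stopped. This paper asks which vehicles can guarantee a prescribed value of that time margin.

The kinematics of the engagement go back to Boyell \cite{boyell}. Optimal cooperative laws for linearized motion and a known pursuer law were derived in \cite{shima,prokopov}. Ratnoo and Shima \cite{ratnoo} showed that line-of-sight (LOS) guidance lowers the speed and acceleration demanded of the defender. Kumar and Shima \cite{kumarshima} exploited the team's two control inputs in nonlinear sliding mode designs.

Worst-case guarantees come mainly from differential games. For agents that turn instantly, Apollonius circles describe the outcome of target defense \cite{isaacs,garcia,liang}. For two turn-limited vehicles, Cockayne \cite{cockayne} showed that point capture from all initial states requires a higher speed and at least equal lateral acceleration. Recent work treats a turn-limited pursuer with a positive capture radius \cite{patra}, and the guarding of a fixed target by a slower vehicle \cite{israeli}. These formulations do not prescribe a time margin.

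The closest result is that of Sinha, Kumar and Mukherjee \cite[Theorems 1 and 3]{source}. Their evader nullifies its LOS rate to the pursuer, and their defender uses deviated pursuit to intercept with a prescribed margin. The defender must be faster than the pursuer, and an observer estimates the pursuer's acceleration under a bound on its derivative. The proofs do not account for saturation. The defender's command is divided by the defender-pursuer LOS rate, which vanishes on a collision course. A slow evader also needs at least the pursuer's acceleration to hold its LOS rate at zero. Later designs use a geometric constraint \cite{kumar24} or true proportional navigation \cite{bajpai}. We know of no earlier necessary and sufficient condition for an exact margin with constant speeds and bounded steering.

We divide the work differently: the defender removes the miss distance, while the \emph{evader} regulates the margin. This is a form of the two-way cooperation left for future study in \cite{source}. The results below assume an evader slower than the pursuer, exact measurements of positions and headings, and a long initial range. The positive results also assume the geometric condition \eqref{eq:shape}.
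\begin{itemize}
\item Every margin can be enforced against pursuers that stay close enough to a collision course, which is the regime that the evader of \cite{source} tries to create. It suffices that the evader out-turn the pursuer, and that the defender exceed the pursuer in speed or in acceleration (Theorem~\ref{thm:homing}).
\item Every sufficiently small margin can be enforced against \emph{all} measurable bounded pursuer maneuvers, if both teammates out-turn the pursuer and the defender has more acceleration than the pursuer (Theorem~\ref{thm:all}). The defender may be arbitrarily slow.
\item Suppose that the evader has less acceleration than the pursuer, and that the defender's speed differs from the pursuer's. Then the vehicle conditions of the first result are necessary, and so are those of the second when the defender is slower. Moreover, large margins cannot be enforced against all maneuvers (Theorem~\ref{thm:converse}).
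\end{itemize}
Several ingredients are classical. They include bang-bang steering on the LOS rate \cite{gutman}, the imitation of an opponent's motion in pursuit games \cite{isaacs}, and evasion by brief hard turns \cite{borowko}. The use of a difference of times-to-go as a sliding variable comes from \cite{source}.

Section~\ref{sec:model} states the problem. Sections~\ref{sec:evader} and~\ref{sec:defender} construct the team's strategies, and Section~\ref{sec:pursuer} proves the converses. An example and conclusions follow.

\section{Engagement Model and Objectives}\label{sec:model}
We use the vehicle model of \cite{source}. Agent $j\in\{\rP,\rE,\rD\}$ has position $z_j\in\mathbb C$, constant speed $v_j>0$ and heading $\gamma_j$, with
\begin{equation}
\dot z_j=V_j=v_je^{i\gamma_j},\qquad \dot\gamma_j=u_j=\frac{a_j}{v_j},\qquad |u_j|\le\omega_j=\frac{a_j^{\max}}{v_j}\in(0,\infty).
\end{equation}
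Controls are measurable. We choose units with $v_\rP=\omega_\rP=1$, and write $\mu=v_\rE$ and $\nu=v_\rD$. Throughout, $\mu<1$. The acceleration limits of the pursuer, evader and defender are then $1$, $\mu\omega_\rE$ and $\nu\omega_\rD$.

Write $z_\rE-z_\rP=re^{i\lambda}$, $z_\rD-z_\rP=r_\DP e^{i\lambda_\DP}$ and $\delta_j=\gamma_j-\lambda$. Then
\begin{subequations}\label{eq:kin}
\begin{align}
\dot r&=\mu\cos\delta_\rE-\cos\delta_\rP,\qquad v_\lambda:=r\dot\lambda=\mu\sin\delta_\rE-\sin\delta_\rP,\label{eq:kin1}\\
\ddot r&=v_\lambda^2/r+u_\rP\sin\delta_\rP-\mu u_\rE\sin\delta_\rE.\label{eq:kin2}
\end{align}
\end{subequations}
As in \cite{source}, the pursuer's time-to-go is $\tgo=-r/\dot r$. The prescribed margin is denoted by $m>0$.

Given a \emph{clearance} $\rho>0$, a play stops at the first \emph{interception}, $r_\DP=0$, or \emph{breach}, $r\le\rho$. It is \emph{successful} if there is no breach and an interception, if one occurs, has $\tgo=m$. Thus the pursuer either stays clear forever or is intercepted with exactly the prescribed margin. The first alternative must be allowed, since a pursuer faster than both opponents can leave.

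A play is \emph{$\varepsilon$-homing} if
\begin{equation}\label{eq:homing}
\dot r<0\quad\text{and}\quad |v_\lambda|\le\varepsilon\qquad\text{whenever } r\le1/\varepsilon .
\end{equation}
This prescribes no guidance law, and the pursuer may still switch between its extreme accelerations. If $\mu\omega_\rE<1$, a distant pursuer can ensure \eqref{eq:homing} whatever the team does; see the proof of Theorem~\ref{thm:converse}.

The \emph{shape} of a configuration is $q=(z_\rD-z_\rP)/(z_\rE-z_\rP)$. We consider initial shapes in
\begin{equation}\label{eq:shape}
\Omega=\{q\ne0:\ |1-q|<\nu+\mu|q|\}.
\end{equation}
\begin{remark}
Put $z_\rP=0$. Flying straight, agent $j$ reaches a point $z$ before the pursuer exactly when $|1/z-1/z_j|<v_j/|z_j|$. These discs, for $j=\rE,\rD$, meet exactly when $q\in\Omega$. So \eqref{eq:shape} says that the teammates could meet ahead of the pursuer. It always holds for a defender launched from the evader, where $q=1$.
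\end{remark}

The margin $m$ is \emph{enforceable} for the shape $q_0$ against a class of plays if there are $\rho,R>0$ with the following property. From every state with shape $q_0$, range $r\ge R$ and arbitrary headings, the team has a causal strategy all of whose plays in that class are successful.

\begin{objective}
Determine when a given margin is enforceable against $\varepsilon$-homing plays for some $\varepsilon>0$.
\end{objective}
\begin{objective}
Enforce a margin against all plays, and identify the obstructions to doing so.
\end{objective}

The team measures positions and headings only. In its laws, $\sign(0)$ may take any value in $[-1,1]$. Solutions then exist \cite{filippov}, and our assertions hold for all of them. Derivative estimates hold almost everywhere. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\mu,\nu,\omega_\rE,\omega_\rD$.

\section{Strategy of the Evader}\label{sec:evader}
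By \eqref{eq:kin2}, the evader and the pursuer influence $\ddot r$ with strengths $\mu\omega_\rE|\sin\delta_\rE|$ and $|\sin\delta_\rP|$. On a collision course, $\sin\delta_\rP=\mu\sin\delta_\rE$. An evader that crosses the pursuer's path therefore has the stronger influence on $\tgo$ as soon as $\omega_\rE>1$, even if its acceleration is small.

Accordingly, we aim at a terminal geometry with $V_\rE=\alpha V_\rP$ and $V_\rD=\beta V_\rP$. We take $\alpha=i\mu$, and either
\begin{equation}\label{eq:beta}
\beta=-\nu\quad(\text{allowed if }\nu\omega_\rD>1)\qquad\text{or}\qquad
\beta=1+i\sqrt{\nu^2-1}\quad(\text{allowed if }\nu>1).
\end{equation}
Define heading errors by $V_\rE=\alpha e^{i\phi_\rE}V_\rP$ and $V_\rD=\beta e^{i\phi_\rD}V_\rP$, so that $\dot\phi_j=u_j-u_\rP$. Put
\[
x=\frac{z_\rE-z_\rP}{1-\alpha},\qquad y=\frac{z_\rD-z_\rP}{1-\beta},\qquad A=\frac{\alpha}{1-\alpha},\qquad B=\frac{\beta}{1-\beta}.
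\]
Then $r=\sqrt{1+\mu^2}\,|x|$, and
\begin{equation}\label{eq:xy}
\dot x=V_\rP\big[-1+A(e^{i\phi_\rE}-1)\big],\qquad \dot y=V_\rP\big[-1+B(e^{i\phi_\rD}-1)\big].
\end{equation}
We write $x=x_1+ix_2$, and likewise for $y$ and $B$.

At the start of a \emph{terminal phase}, reset the clock and fix the axes so that $V_\rP(0)=1$. Let $\tau=y_1(0)>0$. For a fixed $c\in(0,1]$, the entry conditions are
\begin{equation}\label{eq:entry}
|\phi_\rE|,\,|\phi_\rD|\le c\tau,\qquad |y_2|\le\omega_\rD\tau^2,\qquad |x-y-m|\le c\tau(m+\tau)\qquad\text{at }t=0.
\end{equation}
We let $\tau\to0$ in one of two regimes:
\[
\text{(R1)}\ \ m\text{ is fixed};\qquad\qquad \text{(R2)}\ \ \beta=-\nu\text{ and }\tau=Lm\text{ with }L\ge1\text{ fixed}.
\]
In both, $\tau/m$ is bounded and $|B_2|\tau+\tau^2=o(m)$. All $o(\cdot)$ terms are uniform in the controls and the entry state, but may depend on the quantities held fixed.

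\begin{theorem}\label{thm:evader}
Let $\omega_\rE>1$. There are $c_0,C_0>0$, depending only on the vehicle parameters, such that the following holds in either regime, under \eqref{eq:entry}, for $c\le c_0$ and all small $\tau$. For any controls, $y_1$ has a first zero $t_c=\tau(1+o(1))$, and $x=(m+y_1)(1+o(1))$ on $[0,t_c]$. If the evader uses
\begin{equation}\label{eq:uE}
u_\rE=\omega_\rE\sign\sigma,\qquad \sigma=\tgo-y_1-m,
\end{equation}
then $\tgo(t_c)=m$, and $|\phi_\rE|\le C_0c\tau$ on $[0,t_c]$, for all controls of the other two agents.
\end{theorem}
\begin{proof}
On $[0,2\tau]$ the angles $\gamma_\rP,\phi_\rE,\phi_\rD$ are $O(\tau)$. By \eqref{eq:xy},
\begin{equation}\label{eq:y1}
\dot x,\ \dot y=-1+O(\tau),\qquad \dot y_1=-1-B_2\phi_\rD+O(\tau^2)=-1+o(m).
\end{equation}
This gives the claim on $t_c$. With \eqref{eq:entry}, it also gives $x-(m+y_1)=O(\tau(m+\tau))$ on $[0,t_c]$. Since $\tau/m$ is bounded, the claim on $x$ follows.

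Let $\vartheta$ be the angle between $x$ and $-\dot x$. The same estimates show that $\vartheta/\tau$ is bounded. Hence $|\dot\vartheta|\le C+C|\vartheta|/|x|$ is bounded too. With $w=|\dot x|$, we have
\[
\tgo=\frac{|x|}{w\cos\vartheta}=(m+y_1)(1+o(1)),\qquad \frac{d|x|}{dt}=-w\cos\vartheta,\qquad w^2=1+2b\sin\phi_\rE,
\]
where $b=\mu/(1+\mu^2)$. Differentiation gives
\[
\dot t_{\mathrm{go}}=-1-\tgo\big(\dot w/w-\dot\vartheta\tan\vartheta\big).
\]
Combining this with \eqref{eq:y1} and $\tgo\ge m/2$ yields
\begin{equation}\label{eq:sigmadot}
\dot\sigma=-\tgo\big[b(u_\rE-u_\rP)+o(1)\big].
\end{equation}
Under \eqref{eq:uE}, therefore, $\frac{d}{dt}|\sigma|\le-\frac12b(\omega_\rE-1)\tgo$ wherever $\sigma\ne0$.

At $t=0$, and for $\tau\le c$, the entry conditions give $|x|=(m+\tau)(1+O(c\tau))$ and $w\cos\vartheta=1+O(c\tau)$. Thus $|\sigma(0)|\le Cc\tau(m+\tau)$. On $[0,\tau/2]$ we have $\tgo\ge(m+\tau)/4$. If $c_0$ is small, $\sigma$ consequently vanishes by a time $Cc\tau\le\tau/2$. It then stays zero, so $\tgo(t_c)=m$.

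Until $\sigma$ vanishes, $\phi_\rE$ changes by at most $Cc\tau$. Afterwards, \eqref{eq:sigmadot} gives $\dot\phi_\rE=o(1)$, so the further change is $o(\tau)$.
\end{proof}

The law \eqref{eq:uE} makes the margin exact at the instant when the defender and the pursuer draw level. It remains to make them meet at that instant, and to bring the team to the entry conditions.

\section{Strategy of the Defender}\label{sec:defender}
In a terminal phase the defender uses
\begin{equation}\label{eq:uD}
u_\rD=\omega_\rD\sign\dot\lambda_\DP .
\end{equation}

\begin{lemma}\label{lem:terminal}
In the setting of Theorem~\ref{thm:evader}, let the defender use \eqref{eq:uD}. There is no interception before $t_c$. Either interception occurs at $t_c$, or $u_\rD=\omega_\rD\sign y_2(t_c)$ throughout the phase. After decreasing $c_0$ if necessary, interception is certain when $|y_2(0)|\le c\tau^2$.
\end{lemma}
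\begin{proof}
The first claim holds because $y_1>0$ before $t_c$. The choices in \eqref{eq:beta} give $B_1=-\nu/(1+\nu)$ and $B_1=-1$, respectively. In both cases,
\[
B_1<0,\qquad \kappa_0:=|B_1|\omega_\rD-|1+B_1|>0 .
\]
Put $k=\dot y_2/\dot y_1$ and $Z=y_2-ky_1$. Since $\dot\lambda_\DP=-\dot y_1Z/|y|^2$, the law is $u_\rD=\omega_\rD\sign Z$. From $\ddot y=iBu_\rD-i(1+B)u_\rP+O(\tau)$ and \eqref{eq:y1}, we obtain
\[
\dot Z=-y_1\dot k=-y_1\big[|B_1|u_\rD+(1+B_1)u_\rP+O(\tau)\big].
\]
Hence $\frac{d}{dt}|Z|\le-\kappa_0y_1/2$ wherever $Z\ne0$. Either $Z$ keeps a strict sign, or it vanishes at $t_c$. As $Z(t_c)=y_2(t_c)$, this proves the dichotomy.

If $|y_2(0)|\le c\tau^2$, then $|Z(0)|\le Cc\tau^2$. Since $\int_0^{t_c}y_1\,dt=(\frac12+o(1))\tau^2$, the variable $Z$ must vanish when $c$ is small.
\end{proof}

At long range, the team can also change the shape of the configuration against any pursuer.

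\begin{lemma}\label{lem:deploy}
For $q_0,q_1\in\Omega$ there is $K>0$ with the following property. From shape $q_0$ and any sufficiently large range $r_0$, the team can reach in finite time a state with
\[
|z_\rD-z_\rP-q_1(z_\rE-z_\rP)|\le K\sqrt{r_0},
\]
while keeping $r,r_\DP\ge r_0/K$, for every pursuer control.
\end{lemma}
\begin{proof}
Constants here may depend on $q_0,q_1$. Because $\mu<1$, the function $|1-q|-\mu|q|$ increases along rays from $1$. Thus $\Omega$ is an open star-shaped set with at most one point removed, and is connected. Join $q_0$ to $q_1$ by a smooth path in $\Omega$, and let $d_0>0$ be the minimum of $\nu+\mu|q|-|1-q|$ on it.

We first construct reference points $\hat z_\rE,\hat z_\rD$ starting at the actual positions. Let $q(t)$ traverse the path with speed $d_0/|\hat z_\rE-z_\rP|$, and set
\[
Q=(1-q)V_\rP+\dot q\,(\hat z_\rE-z_\rP),\qquad
\dot{\hat z}_\rE=-\frac{\bar q}{|q|}\,\frac{\mu Q}{\nu+\mu|q|},\qquad
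\hat z_\rD=z_\rP+q(\hat z_\rE-z_\rP).
\]
Then $\dot{\hat z}_\rD=\nu Q/(\nu+\mu|q|)$ and $|Q|\le\nu+\mu|q|$. The reference speeds are therefore at most $\mu$ and $\nu$. Per unit length of the path, $\log|\hat z_\rE-z_\rP|$ changes by at most $2/d_0$. So both reference ranges stay comparable to $r_0$, and $q_1$ is reached in time $O(r_0)$.

Divide time into intervals of length $\sqrt{r_0}$. Each teammate circles during the first interval. In each later one, it copies the displacement of its reference over the preceding interval: it turns to the required direction, flies straight for the required time or until the interval ends, and circles for any time that remains. Each interval adds an error $O(1)$, and the delay costs $O(\sqrt{r_0})$. There are $O(\sqrt{r_0})$ intervals, so both teammates stay within $O(\sqrt{r_0})$ of their references.
\end{proof}

\subsection{Cooperation against a Homing Pursuer}
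\begin{theorem}\label{thm:homing}
Suppose that $\omega_\rE>1$, and that $\nu>1$ or $\nu\omega_\rD>1$. For every $m>0$ there is $\varepsilon>0$ such that $m$ is enforceable against $\varepsilon$-homing plays, for every $q_0\in\Omega$, with clearance $\rho=m$. Every such play in which $r$ reaches $1/\varepsilon$ ends in interception.
\end{theorem}
\begin{proof}
Choose $\beta$ from \eqref{eq:beta}. We will fix constants $R_1$, $R_2$, $\tau_0$ and $\varepsilon<1/R_2$, in this order.

\emph{Waiting.} Apply Lemma~\ref{lem:deploy} with $q_1=1$. The evader then circles at its maximum turn rate. The defender joins it in time $O(\sqrt{r_0})$ and circles within distance $O(1)$. For large $r_0$ this is completed while the pursuer is still far away. The team waits until the first time $t_0$, if any, at which $r=R_2$.

For small $\varepsilon$, the inequalities in \eqref{eq:homing} force $\cos\delta_\rP>0$ in \eqref{eq:kin1}. Therefore
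\begin{equation}\label{eq:slave}
\delta_\rP=\arcsin(\mu\sin\delta_\rE-v_\lambda),\qquad
\dot r=\mu\cos\delta_\rE-\sqrt{1-(\mu\sin\delta_\rE-v_\lambda)^2}\le-\tfrac12(1-\mu).
\end{equation}
In particular, $t_0$ is finite if $r$ reaches $1/\varepsilon$.

\emph{The evader's plan.} Put $n=e^{i\lambda(t_0)}$ and $U=|1-\alpha|n/(1-\alpha)$. For a planned evader path, let $\hat z_\rP=z_\rE-\hat rn$ be the nominal pursuer, defined by \eqref{eq:slave} with $v_\lambda=0$ and $\hat r(t_0)=R_2$.

The evader circles until the first time $t_1$ at which $\hat r\le R_1$ and $V_\rE=\alpha U$, and then flies straight. Note that $R_1-4\pi\le\hat r(t_1)\le R_1$. After $t_1$, the nominal pursuer has velocity $U$, and
\[
\hat r(t)=|1-\alpha|\,(t_2+m-t),\qquad t_2:=t_1+\hat r(t_1)/|1-\alpha|-m .
\]

\emph{The defender's plan.} On $[t_1,t_2]$ the defender is to follow the straight leg
\[
z_\rD(t)=\hat z_\rP(t)+(1-\beta)(t_2-t)U,
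\]
whose velocity is $\beta U$. The leg starts within distance $O(R_1)$ of the evader's circle, so the defender can reach its initial position and heading in time $O(R_1)$. If $R_2$ is large compared with $R_1$, this leaves at least $2\pi/\omega_\rD$ time units before $t_1$. Any such duration can be filled exactly by full circles whose radius is between one and two times the minimum turning radius.

We check that the plan avoids $\hat z_\rP$ before $t_2$. During the transfer, this holds because $R_2$ is large. While the defender flies its circles, $\im(\bar n\hat z_\rP)=\im(\bar nz_\rE)$ varies by $O(1)$, and so
\[
\im\big(\bar n(z_\rD-\hat z_\rP)\big)=(t_2-t_1)\,|1-\alpha|\,\im\frac{1-\beta}{1-\alpha}+O(1).
\]
The imaginary part on the right is nonzero for both choices of $\beta$. The separation is thus at least $1$ if $R_1$ is large. On the final leg it equals $|1-\beta|(t_2-t)$.

\emph{The actual play.} The team follows the plan until $t_2-\tau_0$. Its duration is bounded independently of $\varepsilon$ and of the state at $t_0$. While $r\ge m$, we have $|\dot\lambda|\le\varepsilon/m$. By \eqref{eq:slave}, the pursuer's position and heading then differ from their nominal values by at most $C'\varepsilon$, where $C'$ also depends on $m$ and $R_2$. For small $\varepsilon$, it follows that $r>m$ and $r_\DP>0$ throughout.

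At $t_2-\tau_0$, the nominal state has $V_\rP=U$, $y=\tau_0U$, $x=(m+\tau_0)U$ and $\phi_\rE=\phi_\rD=0$. Choose $\tau_0$ small for regime (R1), and then $\varepsilon$ small. The actual state satisfies \eqref{eq:entry} and $|y_2|\le c\tau^2$, with $c=c_0$ and $\tau$ close to $\tau_0$. The team switches to \eqref{eq:uE} and \eqref{eq:uD}. By Theorem~\ref{thm:evader} and Lemma~\ref{lem:terminal}, interception occurs with $\tgo=m$, and until then $r\ge\sqrt{1+\mu^2}\,m(1-o(1))>m$.
\end{proof}

\begin{remark}
For $\nu>1$, any positive acceleration limit suffices for the defender, although $\varepsilon$ depends on it. The second choice in \eqref{eq:beta} makes the pursuer's acceleration parallel to the relative velocity, so it produces no miss to first order.
\end{remark}

\subsection{Cooperation against an Arbitrary Pursuer}
An unrestricted pursuer may feint, withdraw and return any number of times. We meet this with a formation that can be held indefinitely. Take $\beta=-\nu$. When $\phi_\rE=\phi_\rD=0$, the points $z_\rP+x$ and $z_\rP+y$ are stationary by \eqref{eq:xy}. The pursuer can then meet the evader only at the first point, and the defender only at the second. The team keeps the second point about $m$ time units before the first along the pursuer's current heading, by regulating
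\[
\zeta=y-x+mV_\rP .
\]

\begin{lemma}\label{lem:formation}
Let $\omega_\rE,\omega_\rD>1$. There is $C_1$ such that, for all small $m$, the team can reach and then maintain
\begin{equation}\label{eq:formation}
|\zeta|\le C_1m^2,\qquad |\phi_\rE|,\,|\phi_\rD|\le C_1m
\end{equation}
against every pursuer control. This takes time at most $C(1+|\zeta(0)|)$. If the bounds \eqref{eq:formation} hold initially with some $K$ in place of $C_1$, it takes time at most $C(K)m$.
\end{lemma}
\begin{proof}
Let $\phi=(\phi_\rD,\phi_\rE)$. By \eqref{eq:xy},
\[
\dot\zeta=V_\rP F(\phi)+imu_\rP V_\rP,\qquad F(\phi)=B(e^{i\phi_\rD}-1)-A(e^{i\phi_\rE}-1).
\]
Here $B$ is real and nonzero, while $A$ is not real. Thus $F$ has a smooth local inverse at $0$, with some Lipschitz constant $\Lambda$. Fix $\eta>0$ so that this inverse is defined on the closed disc of radius $\eta$, and $5\Lambda\eta<\min(\omega_\rE,\omega_\rD)-1$. The laws are
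\begin{equation}\label{eq:formlaw}
u_j=-\omega_j\sign(\phi_j-\phi_j^*),\qquad j=\rD,\rE .
\end{equation}

First take $\phi^*=0$. Then $\phi$ vanishes within time $C|\phi(0)|$, during which $|\dot\zeta|\le C|\phi(0)|+m$. This step is consistent with both time estimates, so we may assume $\phi(0)=0$.

Now put $s=|\zeta|$ and define
\[
N=\sqrt{m^2+\eta s+s^2},\qquad \xi_0=\eta\zeta/N,\qquad f(s)=|\xi_0|\le\eta .
\]
Let $\xi$ be the projection of $\xi_0$ onto the disc of radius $\eta t$ about $0$, and take $\phi^*=F^{-1}(-\xi\bar V_\rP)$. Initially $\phi=\phi^*$. Direct differentiation gives $0\le f'\le f/s=\eta/N$, so the differential of $\zeta\mapsto\xi_0$ has norm at most $\eta/N$. Also, $|\dot\zeta|\le f+m+C|\phi-\phi^*|$. It follows that
\[
|\dot\xi_0|\le\eta\Big(\frac{\eta s}{N^2}+\frac mN\Big)+\frac Cm|\phi-\phi^*|\le2\eta+\frac Cm|\phi-\phi^*| .
\]
Since $|\dot\xi|\le|\dot\xi_0|+\eta$, we get $|\dot\phi^*|\le\Lambda(|\dot\xi|+|\xi|)\le5\Lambda\eta$ near the set $\phi=\phi^*$. There, \eqref{eq:formlaw} decreases each nonzero $|\phi_j-\phi_j^*|$. Hence $\phi=\phi^*$ for all time, and
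\[
\dot s\le m-\min\{\eta t,f(s)\}.
\]

Let $s_0=8m^2/\eta$ and assume $m\le\eta/8$. Then $2m\le f(s_0)\le8m$. Up to time $2m/\eta$, the value of $s$ grows by at most $2m^2/\eta$. After that time, $\dot s\le-m$ whenever $s\ge s_0$. So $s\le s_0$ is reached and preserved, and it implies $|\phi|\le8\Lambda m$. This proves \eqref{eq:formation} and the second time estimate.

For the first estimate, note that $s(1)\le s(0)+m$. For $t\ge1$ and $s\ge s_0$, we have $\dot s\le-f(s)/2$ and $1/f(s)\le2/\sqrt{\eta s}+1/\eta$. Integrating bounds the remaining time by $8\sqrt{s(1)/\eta}+2s(1)/\eta$.
\end{proof}

\begin{theorem}\label{thm:all}
Suppose that $\omega_\rE>1$, $\omega_\rD>1$ and $\nu\omega_\rD>1$. There is $m_*>0$ such that every $m\in(0,m_*]$ is enforceable against all plays, for every $q_0\in\Omega$, with clearance $\rho=m^2$.
\end{theorem}
\begin{proof}
Put $\kappa=(1+\omega_\rD)/2\in(1,\omega_\rD)$ and $\tau=Lm$. We first choose $L$ large and then $m$ small. Constants in $O(\cdot)$ do not depend on $L$.

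\emph{The strategy.} Let $q_1=(1-\beta)/(1-\alpha)$. Then $1-q_1=\beta-q_1\alpha$, where $\beta$ is real and $q_1\alpha=(1+\nu)A$ is not. The strict triangle inequality gives $q_1\in\Omega$. After Lemma~\ref{lem:deploy}, $|\zeta|$ is at most of order $\sqrt{r_0}$, while $r$ and $r_\DP$ are at least $r_0/K$. For large $r_0$, Lemma~\ref{lem:formation} therefore establishes \eqref{eq:formation} with the pursuer still far away.

Let $Y=Y_1+iY_2=y\bar V_\rP$. The team waits in formation until
\begin{equation}\label{eq:trigger}
Y_1=\tau,\qquad |Y_2|\le\kappa\tau^2/2 .
\end{equation}
It then runs a terminal phase with \eqref{eq:uE} and \eqref{eq:uD}. If there is no interception, it restarts the procedure of Lemma~\ref{lem:formation} at $t_c$, and resumes waiting at $t_c+t_*$. The constant $t_*>0$, independent of $m$, is fixed below. We will see that each waiting period begins in formation with $|y|\ge t_*/2$.

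\emph{The play cannot end during waiting.} Suppose that $y=0$ or $|x|\le m^2$ at a time $t_1$ of a waiting period. By \eqref{eq:formation}, either $Y(t_1)=0$ or $Y(t_1)=-m+O(m^2)$. During the preceding $(L+2)m$ time units, $|y|=O(Lm)$, so this interval lies in the same waiting period. On it,
\[
\dot Y=-1+O(m)-iu_\rP Y .
\]
Thus $\dot Y_1=-1+o(1)$, and $Y_1(t_0)=\tau$ at some $t_0<t_1$ in this interval. Moreover,
\[
|Y_2(t_0)|\le O(m^2)+\int_{t_0}^{t_1}\big(|Y_1|+O(m)\big)\,dt\le\tau^2/2+O(Lm^2).
\]
For large $L$, the last expression is below $\kappa\tau^2/2$. Then \eqref{eq:trigger} held at $t_0$, a contradiction.

\emph{The terminal phase.} Conditions \eqref{eq:formation} and \eqref{eq:trigger} imply \eqref{eq:entry} with $c=C_1/L\le c_0$. By Theorem~\ref{thm:evader} in regime (R2), we have $|x|\ge m/2$ and $|\phi_\rE|\le C_0C_1m$ during the phase. Interception can occur only at $t_c$, and its margin is then exactly $m$.

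\emph{A pursuer that avoids the defender also misses the evader.} Suppose that $y_2(t_c)>0$; the other case follows by reversing signs in the estimates. By Lemma~\ref{lem:terminal}, $u_\rD=\omega_\rD$ throughout the phase. Put $z_\rP(0)=0$. Integrating $V_\rD=-\nu e^{i(\phi_\rD(0)+\omega_\rD t)}$ gives
\[
\im z_\rD(t_c)=(1+\nu)y_2(0)-\nu\omega_\rD\tau^2/2+O(Lm^2).
\]
The point $z_\rP+x$ has velocity $AV_\rP(e^{i\phi_\rE}-1)=O(m)$, and $x_2(0)=y_2(0)+O(m^2)$. Hence
\[
\im z_\rP(t_c)+x_2(t_c)=y_2(0)+O(Lm^2).
\]
Since $y_2(t_c)>0$ means $\im z_\rP(t_c)<\im z_\rD(t_c)$, these two relations yield
\[
x_2(t_c)\ge\nu\big(\omega_\rD\tau^2/2-y_2(0)\big)-CLm^2\ge\Big[\tfrac12\nu(\omega_\rD-\kappa)L^2-CL\Big]m^2 .
\]
On $[t_c,t_c+2m]$, we have $\dot x=-1+O(Lm)$ for any controls. So $x_2$ changes by $O(Lm^2)$, and stays above $m^2$ if $L$ is large. At the end of this interval, $x_1\le-m/2$.

\emph{Recovery.} At $t_c$ the angles in \eqref{eq:xy} are $o(1)$, and their rates are bounded. There is thus $t_*>0$, depending only on the vehicle parameters, such that $\dot x_1,\dot y_1\le-1/2$ on $[t_c,t_c+t_*]$. Together with the preceding step, this gives $|x|>m^2$ and $y\ne0$ on that interval, and $|y(t_c+t_*)|\ge t_*/2$.

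During the terminal phase, $\phi$ and $\dot\zeta$ are $O(Lm)$, so $\zeta(t_c)=O(L^2m^2)$. By Lemma~\ref{lem:formation}, the formation is restored within time $C(L)m<t_*$. The argument now repeats. Each cycle lasts at least $t_*$, so it covers the whole play. Since $r\ge|x|$, no breach occurs.
\end{proof}

In physical units, the hypotheses read
\[
a_\rE^{\max}>\frac{v_\rE}{v_\rP}\,a_\rP^{\max},\qquad a_\rD^{\max}>\max\Big\{1,\frac{v_\rD}{v_\rP}\Big\}\,a_\rP^{\max},
\]
and the clearance is $a_\rP^{\max}m^2$. There is no lower bound on the defender's speed.

\section{Counter-strategies of the Pursuer}\label{sec:pursuer}
Assume now that $\nu\ne1$. The pursuer's strategies below are causal and piecewise constant, and they work against all measurable team controls. They therefore defeat even a team that observes $a_\rP$. Call a maximal time interval on which $r_\DP\le\ell$ an \emph{$\ell$-encounter}.

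\begin{lemma}\label{lem:encounter}
For small $\ell$, every $\ell$-encounter lasts $O(\ell)$ and contains at most one $\ell^2$-encounter. Distinct $\ell$-encounters are separated by at least a time $t_s>0$ independent of $\ell$.
\end{lemma}
\begin{proof}
Let $\ell_0=(1-\nu)^2/(2+2\nu\omega_\rD)$. While $r_\DP\le\ell_0$,
\[
\tfrac{d^2}{dt^2}r_\DP^2\ge2(1-\nu)^2-2r_\DP(1+\nu\omega_\rD)\ge(1-\nu)^2 .
\]
This strong convexity proves the first two claims. It also forces $r_\DP$ to exceed $\ell_0$ between encounters. As $|\dot r_\DP|\le1+\nu$, the last claim follows.
\end{proof}

Let $g=|\sin\delta_\rP|-\mu\omega_\rE|\sin\delta_\rE|$ denote the pursuer's excess influence on $\ddot r$.

\begin{lemma}\label{lem:dodge}
Fix $m,\rho,c>0$. For all small $\ell$, the following hold.
\begin{enumerate}
\item[(i)] Let $\nu<1$ and $\nu\omega_\rD\le1$. At the start of an $\ell$-encounter, the pursuer can choose a constant control that avoids interception during it.
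\item[(ii)] At the start of an $\ell^2$-encounter, the pursuer can choose a constant control such that, if $g\ge c\ell$ at that instant, no interception with $\tgo=m$ occurs during it.
\end{enumerate}
\end{lemma}
\begin{proof}
Start the clock at the beginning of the encounter, and put $W=V_\rP-V_\rD$.

(i) Choose axes with $W(0)>0$. By reflection, assume $\im(z_\rP-z_\rD)(0)\ge0$, and take $u_\rP=1$. Let $\psi=\arg W$ and $\theta_j=\gamma_j-\psi$. Then $\sin\theta_\rP=\nu\sin\theta_\rD$, and $\cos\theta_\rP>0$ because $\nu<1$. Consequently,
\[
|W|\dot\psi=\cos\theta_\rP-\nu u_\rD\cos\theta_\rD\ge\cos\theta_\rP-|\cos\theta_\rD|\ge0,
\]
and the last inequality is strict unless $\theta_\rP=0$. If $\psi$ were constant on an interval, $\theta_\rP$ would both vanish and increase there. So $\psi$ is strictly increasing. By Lemma~\ref{lem:encounter}, $0<\psi<\pi$ for the rest of the encounter. Hence $\im(z_\rP-z_\rD)>0$ for $t>0$.

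(ii) Constants here may depend on $m$ and $\rho$. Put $H=r+m\dot r$, which vanishes when $\tgo=m$. By \eqref{eq:kin2},
\[
\dot H=G+m(u_\rP\sin\delta_\rP-\mu u_\rE\sin\delta_\rE),\qquad G=\dot r+mv_\lambda^2/r .
\]
Since $r\ge\rho$, the functions $G$, $\sin\delta_\rP$ and $\sin\delta_\rE$ are bounded and Lipschitz in time.

An interception time $t$ satisfies $t=O(\ell^2)$ and $(z_\rD-z_\rP)(0)=W(0)t+O(t^2)$. Therefore $t=\hat t+O(\ell^4)$, where $\hat t=\ell^2/|W(0)|$ is known at the start. With $\hat H=H(0)+G(0)\hat t$, we get
\[
H(t)=\hat H+m\int_0^t\big(u_\rP\sin\delta_\rP(0)-\mu u_\rE\sin\delta_\rE(0)\big)\,dt'+O(\ell^4).
\]
Choose $u_\rP=\pm1$ so that $u_\rP\hat H\sin\delta_\rP(0)\ge0$. If $g(0)\ge c\ell$, the integral has the sign of $u_\rP\sin\delta_\rP(0)$ and modulus at least $c\ell t$. Thus $|H(t)|\ge mc\ell^3/(1+\nu)-O(\ell^4)>0$.
\end{proof}

Part (ii) explains why the defender cannot set the margin alone. Its last-moment influence on $H$ is of order $\ell^4$, which is smaller than that of the other two agents.

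\begin{theorem}\label{thm:converse}
Let $\mu\omega_\rE<1$ and $\nu\ne1$, and let $q_0\ne0$ be any shape.
\begin{enumerate}
\item[(a)] If $\omega_\rE\le1$, then no margin is enforceable against $\varepsilon$-homing plays, for any $\varepsilon>0$.
\item[(b)] The same holds if $\nu<1$ and $\nu\omega_\rD\le1$.
\item[(c)] There is $m^*$, depending only on $\mu$ and $\omega_\rE$, such that no $m>m^*$ is enforceable against all plays.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $d=(1-\mu\omega_\rE)/2$, $r_1=8/d$ and $T_0=\pi/d+1$. Fix $m$, $\varepsilon$ and an arbitrary clearance $\rho$. Constants may depend on these, and $\ell$ is chosen last. Let the initial range exceed $\max\{r_1+2T_0,\,1/\varepsilon,\,2m\}+2(T_0+1)$. Then $r>1/\varepsilon$ and $H>0$ up to time $T_0+1$.

\emph{Tracking a heading.} The pursuer uses the reference headings
\[
\gamma^\sharp=\lambda+\arcsin(\mu\sin\delta_\rE),\qquad \gamma^\flat=\lambda+\arccos(\mu\cos\delta_\rE+1/m).
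\]
The second is needed only in (c), where $m$ is large. The heading $\gamma^\sharp$ gives $v_\lambda=0$ and $\dot r\le-(1-\mu)$, while $\gamma^\flat$ gives $\dot r=-1/m$.

The $\delta_\rE$-derivative of the arcsine term has modulus at most $\mu$. For the arccosine term, the corresponding bound tends to $\mu$ as $m\to\infty$. So, for $m^*$ large, both references turn at a rate at most
\[
1-\tfrac32d+2|v_\lambda|/r .
\]
This is at most $1-d$ when $r\ge r_1$. Let $\chi$ be the pursuer's heading error, taken in $[-\pi,\pi]$ when tracking begins. For $\gamma^\sharp$ we have $|v_\lambda|\le|\chi|$. The bound $1-d$ then also holds for all $r\ge\rho$, as long as $|\chi|\le d\rho/4$.

Outside $\ell$-encounters, the pursuer samples $\chi$ every $\ell^2$ time units and holds $u_\rP=-\sign\chi$. Under the rate bound, $|\chi|$ falls at rate at least $d$ until it is at most $2\ell^2$, and then stays at most $4\ell^2$. By Lemma~\ref{lem:encounter}, each encounter adds only $O(\ell)$, whatever control is used in it, and encounters are $t_s$ apart. Thus, for small $\ell$, from $T_0$ time units after tracking begins,
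\begin{equation}\label{eq:track}
\chi=O(\ell)\ \text{ at all times},\qquad |\chi|\le4\ell^2\ \text{ at the start of each $\ell$-encounter}.
\end{equation}
In each use below, $r\ge r_1$ during those first $T_0$ time units. For $\gamma^\sharp$, the estimate \eqref{eq:track} then preserves the rate bound.

In (a) and (b), the pursuer tracks $\gamma^\sharp$ from the start. For small $\ell$ the play is $\varepsilon$-homing, and $\dot r\le-(1-\mu)/2$ after $T_0$. It therefore ends in finite time, and it suffices to exclude an interception with $H=0$.

\emph{Part (b).} Apply Lemma~\ref{lem:dodge}(i) in every encounter.

\emph{Part (a).} Only encounters that start after $T_0$ matter. At the start of one, choose $\varsigma=\pm1$ with $\varsigma\sin\delta_\rP\ge0$. Hold $u_\rP=\varsigma$ until the encounter ends or $r_\DP=\ell^2$. Put $\tilde g=\varsigma\sin\delta_\rP-\mu|\sin\delta_\rE|$. Then $g\ge\tilde g$ because $\omega_\rE\le1$, and initially $\tilde g\ge-4\ell^2$ by \eqref{eq:track}.

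During the encounter, $\dot\lambda=O(\ell)$ and $\cos\delta_\rP=\sqrt{1-\mu^2\sin^2\delta_\rE}+O(\ell)$. The square root is at least $|\cos\delta_\rE|$ and at least $\sqrt{1-\mu^2}$. Hence
\[
\dot{\tilde g}\ge\cos\delta_\rP-\mu\omega_\rE|\cos\delta_\rE|-O(\ell)\ge d\sqrt{1-\mu^2}.
\]
Reaching $r_\DP=\ell^2$ takes time at least $(\ell-\ell^2)/(1+\nu)$. At that instant, therefore, $g\ge c\ell$ for some $c>0$ independent of $\ell$. The pursuer now applies Lemma~\ref{lem:dodge}(ii).

\emph{Part (c).} The pursuer tracks $\gamma^\flat$ until $r=r_2:=r_1+2T_0$, and tracks $\gamma^\sharp$ afterwards. It uses the control of Lemma~\ref{lem:dodge}(ii) in each $\ell^2$-encounter, and $u_\rP=0$ in the rest of each $\ell$-encounter.

In the first stage, after $T_0$, we have $\dot r=-1/m+O(\ell)$. This stage is thus finite, and $H\ge r_2-1-O(\ell)>0$ in it. In the second stage, $r\le r_3:=r_2+2T_0$, and the play ends in finite time. An interception with $H=0$ would have
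\[
|\cos\delta_\rP-\mu\cos\delta_\rE|=r/m\le r_3/m .
\]
Where $\cos\delta_\rP=\mu\cos\delta_\rE$, we have $|\sin\delta_\rP|\ge\max\{|\sin\delta_\rE|,\sqrt{1-\mu^2}\}$, and so $g\ge2d\sqrt{1-\mu^2}$. By compactness, $g\ge d\sqrt{1-\mu^2}$ at the interception once $m$ exceeds a constant depending only on $\mu,\omega_\rE$. Since $g$ is Lipschitz in time, $g\ge\ell$ at the start of that $\ell^2$-encounter. This contradicts Lemma~\ref{lem:dodge}(ii).
\end{proof}

The two directions combine into the following characterization, stated in physical units.

\begin{corollary}\label{cor:main}
Let $v_\rE<v_\rP$, $a_\rE^{\max}<a_\rP^{\max}$, $v_\rD\ne v_\rP$ and $q_0\in\Omega$. Any given margin is enforceable against $\varepsilon$-homing plays for some $\varepsilon>0$ if and only if
\begin{equation}\label{eq:iff}
\frac{a_\rE^{\max}}{v_\rE}>\frac{a_\rP^{\max}}{v_\rP}\qquad\text{and}\qquad\big(v_\rD>v_\rP\ \text{ or }\ a_\rD^{\max}>a_\rP^{\max}\big).
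\end{equation}
If $v_\rD<v_\rP$, then \eqref{eq:iff} is also necessary and sufficient for all sufficiently small margins to be enforceable against all plays.
\end{corollary}
\begin{proof}
Necessity in both statements is Theorem~\ref{thm:converse}(a) and (b). Sufficiency follows from Theorems~\ref{thm:homing} and~\ref{thm:all}, since $\nu<1$ and $\nu\omega_\rD>1$ imply $\omega_\rD>1$.
\end{proof}

\section{Example}
The aggressive-mode simulations of \cite{source} use $(v_\rE,v_\rP,v_\rD)=(100,300,400)$ m/s, with limits of $5$\,g for the evader and $40$\,g for the defender. For these vehicles, the critical pursuer limit is exactly $15$\,g. Below it, Theorems~\ref{thm:homing} and~\ref{thm:all} both apply, and they still apply if $v_\rD$ is lowered to any positive value. At or above it, no exact margin is enforceable, even if the defender's acceleration limit is raised to any finite value. This last conclusion concerns the exact margin only, and does not say that the pursuer avoids interception.

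\section{Conclusions}
Assigning the timing task to the evader removes the defender's speed advantage, the acceleration observer and the singular commands from the time-margin design of \cite{source}. At long range, and under the assumptions of Corollary~\ref{cor:main}, condition \eqref{eq:iff} describes exactly the teams that can enforce a margin against a homing pursuer. For a slower defender it also settles the problem for small margins against arbitrary maneuvers, where an upper bound on the margin is unavoidable.

Some questions remain open. Against arbitrary maneuvers with $v_\rD\ge v_\rP$, our condition on the defender is only shown to be sufficient, and we have no converse for $v_\rD=v_\rP$. We have not shown that \eqref{eq:shape} is necessary, nor computed the best values of $m_*$, $\varepsilon$ and the initial range. Autopilot lag and measurement noise are also left for future work.

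\begin{thebibliography}{99}
\bibitem{boyell} R. L. Boyell, ``Defending a moving target against missile or torpedo attack,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. AES-12, 1976.
\bibitem{shima} T. Shima, ``Optimal cooperative pursuit and evasion strategies against a homing missile,'' \emph{J. Guid. Control Dyn.}, vol. 34, 2011.
\bibitem{prokopov} O. Prokopov and T. Shima, ``Linear quadratic optimal cooperative strategies for active aircraft protection,'' \emph{J. Guid. Control Dyn.}, vol. 36, 2013.
\bibitem{ratnoo} A. Ratnoo and T. Shima, ``Line-of-sight interceptor guidance for defending an aircraft,'' \emph{J. Guid. Control Dyn.}, vol. 34, 2011.
\bibitem{kumarshima} S. R. Kumar and T. Shima, ``Cooperative nonlinear guidance strategies for aircraft defense,'' \emph{J. Guid. Control Dyn.}, vol. 40, 2017.
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{garcia} E. Garcia, D. W. Casbeer, and M. Pachter, ``The complete differential game of active target defense,'' arXiv:2002.04054, 2020.
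\bibitem{liang} L. Liang, F. Deng, Z. Peng, X. Li, and W. Zha, ``A differential game for cooperative target defense,'' \emph{Automatica}, vol. 102, 2019.
\bibitem{cockayne} E. Cockayne, ``Plane pursuit with curvature constraints,'' \emph{SIAM J. Appl. Math.}, vol. 15, 1967.
\bibitem{patra} D. Patra, B. Jha, and A. R. Hota, ``Finite-time capture by a Dubins pursuer against unknown evader strategies,'' arXiv:2610.25007, 2026.
\bibitem{israeli} N. Israeli, V. Shaferman, and O. Golan, ``Flyby distance pursuit for guarding a target with an inferior guard,'' arXiv:2606.13012, 2026.
\bibitem{source} A. Sinha, S. R. Kumar, and D. Mukherjee, ``Three-agent time-constrained cooperative pursuit-evasion,'' \emph{J. Intell. Robot. Syst.}, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895.
\bibitem{kumar24} S. Kumar, S. R. Kumar, and A. Sinha, ``Cooperative nonlinear guidance strategies for guaranteed pursuit-evasion,'' preprint, 2024.
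\bibitem{bajpai} S. Bajpai, A. Sinha, and S. R. Kumar, ``Cooperative guidance for aerial defense in multiagent systems,'' preprint, 2025.
\bibitem{gutman} S. Gutman and G. Leitmann, ``Optimal strategies in the neighborhood of a collision course,'' \emph{AIAA J.}, vol. 14, 1976.
\bibitem{borowko} P. Bor\'owko and W. Rzymowski, ``On the game of two cars,'' \emph{J. Optim. Theory Appl.}, vol. 44, 1984.
\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
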